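# A sharp power law for the sampling period of switched multi-agent systems with dwell time on undirected networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Ma and Wang proved that agents alternating between continuous-time and discrete-time dynamics reach consensus on switching connected undirected graphs if $h\Lambda<2$. Here $h$ is the sampling period and $\Lambda$ bounds the Laplacian eigenvalues. We determine how far this bound can be raised when successive discrete-time steps are separated by at least $\tau$ units of continuous time. The Laplacians may switch freely between $\kappa^{-1}L$ and $L$ in the semidefinite order, where $\kappa>1$ and $L$ is the Laplacian of a connected graph with eigenvalues at most $\Lambda$. In the worst case over such weighted networks of all sizes, the critical value of $h\Lambda$ equals
$$(1+\tau\Lambda)^{\theta},\qquad \theta=\frac{4\sqrt\kappa}{(1+\sqrt\kappa)^2},$$
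up to absolute constants. If $N\ge2$ discrete-time steps may occur in a row, the exponent is $\theta/N$, with constants depending only on $\kappa$. For every $\kappa>1$, a power loss relative to linear growth in $\tau$ already occurs on paths whose weights switch between $1$ and $1/\kappa$.

## 1. Introduction

Consensus under changing communication links is a basic problem of multi-agent coordination. Jadbabaie et al. [2] studied nearest-neighbor averaging on switching graphs. Olfati-Saber and Murray [3] treated switching topologies and delays, and Ren and Beard [4] gave conditions in terms of directed spanning trees.

Zheng, Ma and Wang [1] let the dynamics itself switch between a continuous-time (CT) subsystem and a discrete-time (DT) subsystem. For finitely many connected undirected graphs, they proved consensus when $h<2/\max_s\lambda_n(L_s)$. Under arbitrary switching this is optimal, because the DT subsystem may run forever on one graph. Any improvement must therefore use the time spent in the CT subsystem.

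Dwell-time conditions are the usual tool for this purpose. Hespanha et al. [5] developed them for impulsive systems. Taousser et al. treated mixed CT/DT systems by Lyapunov functions [6] and by dwell times [7]. Suppose that $\kappa^{-1}L\preceq L_s\preceq L$ and that each DT step is followed by $\tau$ units of CT evolution. Balancing the worst DT growth against the slowest CT decay gives the sufficient condition
$$h\lambda_n(L)<1+e^{\tau\lambda_2(L)/\kappa}.\tag{1}$$
In large networks $\lambda_2$ can be arbitrarily small, and (1) then falls back to the bound of [1]. On a fixed graph, however, $h<3.5\tau$ suffices whatever the spectrum (Remark 2), because the modes amplified by a DT step are those damped fastest in continuous time.

This paper determines how much of that compensation survives switching of the graph. First, we prove consensus under the condition
$$h\Lambda<2+\tfrac14\big[(1+\tau\Lambda/\kappa)^\theta-1\big],$$
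which involves neither $\lambda_2$ nor the number of agents. Second, for every $\kappa>1$ we construct divergent networks which show that this is optimal up to an absolute factor. We also find the exact exponent for bursts of several DT steps. These networks are large weighted graphs, and no dwell time is imposed on the topology. Third, we give an explicit divergent example on a path, with a power loss that is not claimed to be optimal.

The closest analytic work concerns parabolic equations with rough time-dependent coefficients. Disser et al. [8] and Auscher et al. [9] obtained small gains of regularity by perturbation arguments. Fackler [10], Bechtel et al. [11] and Niebel [12] gave counterexamples to maximal regularity. We follow [10] in choosing a trajectory first and fitting symmetric operators to it, and [11] in using a self-similar trajectory. To our knowledge, these works do not identify the exponent $\theta$. Our Lyapunov argument uses a multiplier as in the classical S-procedure, and our passage from matrices to graphs uses Mehler operators [13]. The path example adapts the idea behind the singular diffusions of Fabes and Kenig [14].

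Section 2 describes the model and Section 3 contains the results. Section 4 evaluates the bounds in two examples, and Section 5 concludes.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm and $\mathbf 1$ for the vector of ones. For symmetric matrices, $A\preceq B$ and $A\prec B$ mean that $B-A$ is positive semidefinite and positive definite, respectively.

## 2. Preliminaries

### 2.1. Graph theory

All graphs are undirected and have nonnegative weights. A matrix $L$ is the Laplacian of such a graph exactly when it is symmetric, has nonpositive off-diagonal entries and satisfies $L\mathbf 1=0$. Its eigenvalues are $0=\lambda_1\le\dots\le\lambda_n$, and the graph is connected exactly when $\lambda_2>0$.

**Definition 1.** Let $\kappa\ge1$ and $\Lambda>0$. A finite set $\{L_s\}$ of Laplacians is a *$(\kappa,\Lambda)$-family* if there is a connected graph with Laplacian $L$ such that
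$$\kappa^{-1}L\preceq L_s\preceq L\preceq\Lambda I\quad\text{for all }s.$$

This is spectral similarity in the sense of Spielman and Teng [15]. It holds, for instance, when each weight varies between $1/\kappa$ times its nominal value and that value. Every finite set of connected graphs on the same vertices qualifies, with $\Lambda=\max_s\lambda_n(L_s)$, $\kappa=\Lambda/\min_s\lambda_2(L_s)$ and $L=\Lambda(I-\mathbf 1\mathbf 1^T/n)$.

We use the constants
$$k=\frac{\kappa-1}{\kappa+1},\quad \mu=\sqrt{1-k^2},\quad c=1+\mu,\quad \theta=\frac{2\mu}{c}=\frac{4\sqrt\kappa}{(1+\sqrt\kappa)^2},\quad \alpha=1-\theta .$$
They satisfy $1<c\le2$, $0<\theta\le1$ and $k^2=\alpha c^2$.

### 2.2. System model

The system of [1] switches between the subsystems
$$\dot x(t)=-L_{\sigma(t)}x(t)\quad\text{(CT)},\qquad x(t+1)=(I-hL_{\sigma(t)})x(t)\quad\text{(DT)},\tag{2}$$
where $\sigma$ is piecewise constant. Both preserve the average of $x$ and the subspace $\mathbf 1^\perp$. The system therefore *reaches consensus* if and only if every solution in $\mathbf 1^\perp$ tends to zero. We say that it *diverges* if some such solution is unbounded.

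**Definition 2.** Let $\tau>0$. A switching law is a *$(\tau,N)$-law* if the DT steps occur in bursts of at most $N$ steps, and consecutive bursts are separated by at least $\tau$ units of CT evolution. The signal $\sigma$ is not restricted further.

**Definition 3.** The *critical sampling period* $h_N^*=h_N^*(\kappa,\Lambda,\tau)$ is the supremum of all $\bar h$ such that (2) reaches consensus for every $h\in(0,\bar h)$, every number of agents, every $(\kappa,\Lambda)$-family and every $(\tau,N)$-law.

Finally, put
$$X=(1+\tau\Lambda)^\theta,\qquad b=\tfrac14\big[(1+\tau\Lambda/\kappa)^\theta-1\big].$$

## 3. Main results

We begin with a sufficient condition, then construct matching divergent networks, and finally consider paths. The first two arguments both use the quadratic form
$$q(x,v)=(v-x)^2-k^2x^2=v^2-2xv+\mu^2x^2 .$$

**Lemma 1.** Let $A=\operatorname{diag}(a_1,\dots,a_d)\succ0$ and $x,v\in\mathbb R^d$. There is a symmetric matrix $M$ with $(1-k)A\preceq M\preceq(1+k)A$ and $Mx=Av$ if and only if
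$$\sum_j a_jq(x_j,v_j)\le0.\tag{3}$$
The matrix $M$ can be chosen as a Borel function of $(x,v)$.

**Proof.** Write $M=A^{1/2}(I+K)A^{1/2}$, $y=A^{1/2}x$ and $w=A^{1/2}(v-x)$. The requirements become $K=K^T$, $\|K\|\le k$ and $Ky=w$, while (3) becomes $|w|\le k|y|$. Necessity follows.

For sufficiency, take $K=0$ if $w=0$. Otherwise take $K=(|w|/|y|)R$, where $R$ is the reflection exchanging $y/|y|$ and $w/|w|$, or the identity if these coincide. ∎

For $\beta\ge0$, let $|x|_\beta^2=|x|^2+\beta\,x^TLx/\Lambda$. The next lemma measures the smoothing that the CT subsystem provides under any switching.

**Lemma 2.** Let $L$ be as in Definition 1 and let $T=\tau/2$. Let $M(t)$ be measurable and symmetric with $\kappa^{-1}L\preceq M(t)\preceq L$. Then every solution of $\dot x=-M(t)x$ in $\mathbf 1^\perp$ satisfies
$$|x(T)|_b\le|x(0)|.$$

**Proof.** Put $A=L/(1+k)$, so that $(1-k)A\preceq M(t)\preceq(1+k)A$. Use an orthonormal eigenbasis of $A$ on $\mathbf 1^\perp$, with eigenvalues $0<a_j\le\bar a:=\Lambda/(1+k)$. By Lemma 1, $\dot x_j=-a_jv_j$, where $(x,v)$ satisfies (3).

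Let $r=T-t$, and let a prime denote $d/dr$. Set $\rho_0=1/\bar a$ and $\rho_*=\rho_0+2(1-k)T$. Define $\rho(r)$ by
$$\rho'=c\big(1-(\rho/\rho_*)^\theta\big),\qquad\rho(0)=\rho_0 .$$
This solution stays in $[\rho_0,\rho_*)$. Put
$$B=(\rho_*/\rho)^\theta-1,\qquad m=\frac{1+B}{c},\qquad \zeta_j=\frac1{1+\rho a_j},\qquad p_j=1+B(1-\zeta_j).$$
Then $\rho'=B/m$, $\rho B'=-2\mu B$ and $m-p_j=B\zeta_j-\mu m$. Since $1-\zeta_j=\rho a_j\zeta_j$, we obtain
$$\frac{p_j'}{a_j}=\rho B'\zeta_j+B\rho'\zeta_j^2=-2\mu B\zeta_j+\frac{B^2\zeta_j^2}{m}=\frac{(m-p_j)^2}{m}-\mu^2m .$$
Hence the Lyapunov function $V(t)=\sum_jp_j(T-t)\,x_j(t)^2$ satisfies, almost everywhere,
$$\dot V=-\sum_j\big(p_j'x_j^2+2a_jp_jx_jv_j\big)=m\sum_ja_jq(x_j,v_j)-\frac1m\sum_ja_j\big(mv_j-(m-p_j)x_j\big)^2\le0 .$$

At $r=0$ we have $B=4b$ and $1-\zeta_j\ge a_j/(2\bar a)$. Thus
$$V(T)\ge|x(T)|^2+\frac{2b}{\Lambda}\,x(T)^TLx(T).$$
For every $r$ we have $1-\zeta_j\le\rho a_j$ and $B\rho\le\rho_*-\rho\le2(1-k)T$. Since $|x(t)|$ is nonincreasing,
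$$V(T)\le V(t)\le|x(0)|^2+2T\,x(t)^TM(t)x(t).$$
Averaging over $t\in[0,T]$ and using $\frac{d}{dt}|x|^2=-2x^TMx$ gives $V(T)\le2|x(0)|^2-|x(T)|^2$. The two bounds on $V(T)$ prove the lemma. ∎

**Theorem 1.** Suppose that the graphs form a $(\kappa,\Lambda)$-family. Then system (2) reaches consensus under every $(\tau,1)$-law if
$$0<h\Lambda<2+b.$$
It reaches consensus under every $(\tau,N)$-law if $0<h\Lambda<\max\{2,(1+b)^{1/N}-1\}$. Both statements remain true when $L_{\sigma(t)}$ is replaced by any measurable symmetric $M(t)$ with $\kappa^{-1}L\preceq M(t)\preceq L$.

**Proof.** Let $\Pi$ be the product of the DT matrices in one burst. We first find $\beta\in[0,b)$, independent of the burst, such that
$$|z^T\Pi y|\le|z|_\beta|y|_\beta\quad\text{for all }y,z.\tag{4}$$

If $h\Lambda\le2$, then $\|\Pi\|\le1$ and $\beta=0$ works.

If $N=1$ and $h\Lambda>2$, take $\beta=h\Lambda-2$. Then $hM\preceq 2I+\beta L/\Lambda$, so
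$$-(I+\beta L/\Lambda)\preceq I-hM\preceq I+\beta L/\Lambda.$$
This implies (4).

In the remaining case take $\beta=(1+h\Lambda)^N-1$. For $j\ge1$ matrices with $0\preceq M_i\preceq L$,
$$|z^TM_1\cdots M_jy|\le\Lambda^{j-1}|L^{1/2}z|\,|L^{1/2}y|.$$
Expanding $\Pi$ therefore gives $|z^T\Pi y|\le|z||y|+(\beta/\Lambda)|L^{1/2}z||L^{1/2}y|$. The Cauchy–Schwarz inequality yields (4).

On $\mathbf 1^\perp$ we have $|y|_\beta^2\le\omega|y|_b^2$, where
$$\omega=\frac{\Lambda+\beta\lambda_2(L)}{\Lambda+b\lambda_2(L)}<1.$$
Consider any burst after the first. Let $U_-$ and $U_+$ be the CT transition matrices over the $\tau/2$ time units just before and just after it. By symmetry of $M(t)$, the matrix $U_+^T$ is the transition matrix for the time-reversed coefficients. Lemma 2 thus applies to both $U_-$ and $U_+^T$. For $y,z\in\mathbf 1^\perp$,
$$|z^TU_+\Pi U_-y|\le\omega\,|U_+^Tz|_b\,|U_-y|_b\le\omega|z||y|.$$

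So the window around each burst contracts $\mathbf 1^\perp$ by the factor $\omega$. The windows do not overlap, and the norm is nonincreasing between them. Within a window it grows by a factor of at most $(1+h\Lambda)^N$. Hence $x(t)\to0$ if there are infinitely many bursts. Otherwise the system eventually stays in the CT subsystem, where the norm decays at rate at least $\lambda_2(L)/\kappa$. ∎

**Remark 1.** Theorem 1 also applies to the nonlinear protocol of [1], in which $x_j-x_i$ is replaced by $f(x_j-x_i)$. Let $f$ be continuous and odd, with $\gamma_1s\le f(s)\le\gamma_2s$ for $s\ge0$, where $\gamma_1>0$. Along a solution, each weight is multiplied by a symmetric measurable factor in $[\gamma_1,\gamma_2]$. Thus the theorem holds with $(\kappa,\Lambda)$ replaced by $(\kappa\gamma_2/\gamma_1,\gamma_2\Lambda)$. We do not claim sharpness for this protocol.

**Remark 2.** Suppose that $L$ and all the $L_s$ commute with one another. Consider a common eigenvector on which $L$ has eigenvalue $\lambda>0$. One burst and the following CT interval multiply it by a factor of modulus at most
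$$\max\{1,h\lambda-1\}^Ne^{-\tau\lambda/\kappa}.$$
Since $z-1\le e^{z/3.5}$ for all $z$, consensus holds whenever $Nh<3.5\,\tau/\kappa$, regardless of $\Lambda$. A fixed graph is the case $\kappa=1$. The sublinear growth proved below is therefore caused by noncommutativity.

Next we show that the exponent in Theorem 1 cannot be increased. The first step is a trajectory that transfers disagreement from slow modes to fast modes just before a DT step.

**Lemma 3.** Let $\kappa>1$, $\Lambda=1$ and $T=\tau/2$. There exist

- a diagonal matrix $G=\operatorname{diag}(g_j)$ with $0\prec G\prec I$,
- symmetric matrices $M_1,\dots,M_p$ with $\kappa^{-1}G\preceq M_i\preceq G$,
- positive times $t_1,\dots,t_p$ with sum $T$, and a unit vector $\xi$,

such that $\eta=e^{-t_pM_p}\cdots e^{-t_1M_1}\xi$ satisfies
$$\eta^TG\eta>\frac1{62X},\qquad\sum_{j:\,g_j\ge1/2}\eta_j^2>\frac{\alpha}{62X}.\tag{5}$$

**Proof.** We first use a continuum of modes and then discretize.

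*Step 1: the trajectory.* For $0\le t\le T$, put
$$\bar a=\frac1{1+k},\qquad u(t)=\frac{2}{\theta\bar a}+c(T-t),\qquad a_0=\frac1{u(0)},\qquad\psi(z)=(1+z)e^{-\theta z/2}.$$
Note that $a_0<\bar a/2$. Give the modes $a\in[a_0,\bar a]$ the measure $a^{-1-\theta}da$, and let
$$x_a=\psi(au),\qquad v_a=c\,\psi'(au).$$
Then $\dot x_a=-av_a$. Add one mode with eigenvalue $a_0$ and unit mass, given by
$$x_*=v_*=(\alpha a_0^\theta)^{-1/2}e^{a_0u/c}.$$
It satisfies $\dot x_*=-a_0v_*$.

*Step 2: condition (3).* Write $z=au$. Since $c\psi'(z)=(1-\mu z)e^{-\theta z/2}$,
$$q(x_a,v_a)=c^2\big[z^2-\alpha(1+z)^2\big]e^{-\theta z}=-c^2z^\theta W'(z),\qquad W(z)=z^\alpha(1+z)e^{-\theta z}.$$
Therefore
$$\int_{a_0}^{\bar a}a\,q(x_a,v_a)\,a^{-1-\theta}da=c^2u^{-\alpha}\big[W(a_0u)-W(\bar au)\big]<c^2a_0^\alpha(1+a_0u).$$
The added mode contributes
$$a_0q(x_*,v_*)=-c^2a_0^\alpha e^{2a_0u/c}\le-c^2a_0^\alpha(1+a_0u).$$
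The total is strictly negative for every $t\in[0,T]$.

*Step 3: the endpoint values.* We have $(1+z)^2z^{-1-\theta}\le3+z$ for $z\ge1$. So the squared norm $S_0$ at $t=0$ satisfies
$$S_0\le a_0^{-\theta}\Big(\frac{e^2}{\alpha}+\int_1^\infty(3+z)e^{-\theta z}dz\Big)\le a_0^{-\theta}\Big(\frac{e^2}{\alpha}+\frac4{\theta^2}\Big).$$

At $t=T$ we have $x_a=\psi(2g/\theta)$, where $g=a/\bar a\le1$. Let $S_1$ be the final squared norm weighted by $g$, and let $S_2$ be the final squared norm of the modes with $g\ge1/2$.

The function $\psi$ is log-concave, with $\psi(0)=1$ and $\psi(2/\theta)\ge3/e>1$. Hence $\psi\ge1$ on $[0,2/\theta]$, and
$$S_1\ge\frac1{\bar a}\Big(\frac{a_0^\alpha}{\alpha}+\int_{a_0}^{\bar a}a^{-\theta}da\Big)=\frac{\bar a^{-\theta}}{\alpha}.$$
For $1/2\le g\le1$ we also have $\psi(2g/\theta)^2\ge4g^2e^{-2g}/\theta^2\ge1/(e\theta^2)$. This gives
$$S_1\ge\frac{\bar a^{-\theta}}{2e\theta^2},\qquad S_2\ge\frac{\bar a^{-\theta}\ln2}{e\theta^2}>\frac{\bar a^{-\theta}}{4\theta^2}.$$
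Moreover,
$$(\bar a/a_0)^\theta\le(2/\theta+\tau)^\theta\le(2/\theta)^\theta X\le e^{2/e}X<2.09X.$$
Using $e^2\theta^2+4\alpha\le e^2$, we conclude that
$$\frac{S_0}{S_1}<2.09(e^2+8e)X<62X,\qquad\frac{S_0}{S_2}<2.09\cdot\frac{4e^2}{\alpha}X<\frac{62X}{\alpha}.\tag{6}$$

*Step 4: discretization.* Replace the integrals by midpoint Riemann sums on a partition containing $\bar a/2$. The sums in Step 2 converge uniformly in $t$. For a fine partition, both the negativity in Step 2 and the inequalities (6) persist.

Absorb the square roots of the quadrature weights into the coordinates. Let $A$ be the diagonal matrix formed by $a_0$ and the nodes, and put $G=(1+k)A$. By Lemma 1, the resulting trajectory solves $\dot x=-M(t)x$ for a measurable symmetric $M(t)$ with $\kappa^{-1}G\preceq M(t)\preceq G$.

Now replace $M(t)$ by its averages over $p$ equal time intervals. These obey the same bounds and converge to $M$ in $L^1$ as $p\to\infty$. The transition matrices converge by Gronwall's inequality. For large $p$, (5) holds with $\xi=x(0)/|x(0)|$. ∎

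The matrices in Lemma 3 are not Laplacians. The next lemma converts them into Laplacians with no loss in $\kappa$ or $\Lambda$.

**Lemma 4.** Let $M_0=G$ be diagonal with $0\prec G\prec I$. Let $M_1,\dots,M_p$ be symmetric with $\kappa^{-1}G\preceq M_i\preceq G$, and let $\xi\in\mathbb R^d$ be a unit vector. Let $F(M_0,\dots,M_p)$ be a finite product of factors $e^{-tM_i}$ and $I-hM_i$.

Then for every $\varepsilon>0$ there are Laplacians $L_0,\dots,L_p$ of connected graphs with $\kappa^{-1}L_0\preceq L_i\preceq L_0\preceq I$, and a vector $y$ with $|y|\le1$, such that
$$\big|y^TF(L_0,\dots,L_p)y-\xi^TF(M_0,\dots,M_p)\xi\big|<\varepsilon .$$

**Proof.** Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. For $0\preceq C\prec I$, the Mehler operator is
$$(P_Cf)(z)=\int f\big(Cz+(I-C^2)^{1/2}w\big)\,d\gamma(w).$$
We use the following standard fact [13, Chapter 4]. Under the Wiener chaos decomposition, which identifies $L^2(\gamma)$ with the orthogonal sum of the symmetric tensor powers of $\mathbb R^d$, the operator $P_C$ acts on the $j$th power as $C^{\otimes j}$.

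For $0\prec M\preceq I$, define $\mathcal L(M)=I-P_{I-M}$. This operator is self-adjoint, annihilates constants and lies between $0$ and $I$. It is increasing in $M$, because $0\preceq C\preceq C'$ implies $C^{\otimes j}\preceq C'^{\otimes j}$.

The operators $\mathcal L(sG)$, $0<s\le1$, are simultaneously diagonal. Their eigenvalues have the form $1-\prod_{l=1}^j(1-sg_{i_l})$, which is concave in $s\in[0,1]$ and vanishes at $s=0$. Hence $\mathcal L(G/\kappa)\succeq\mathcal L(G)/\kappa$, and so
$$\kappa^{-1}\mathcal L(G)\preceq\mathcal L(M_i)\preceq\mathcal L(G)\preceq I.\tag{7}$$

Cut each coordinate axis into $2^\ell$ intervals of equal Gaussian measure. This produces $n=2^{\ell d}$ boxes $E_1,\dots,E_n$ of equal measure. Let $\Gamma:\mathbb R^n\to L^2(\gamma)$ be the isometry that sends the $j$th basis vector to $\sqrt n$ times the indicator of $E_j$. Put
$$L_i=\Gamma^*\mathcal L(M_i)\Gamma.$$
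Each $L_i$ is symmetric and annihilates $\mathbf 1$. Its off-diagonal entries are negative, because $P_{I-M_i}$ has a strictly positive kernel. So $L_i$ is the Laplacian of a complete weighted graph, and the required order relations follow from (7).

For $f_\xi(z)=\xi^Tz$ we have $\mathcal L(M)f_\xi=f_{M\xi}$ and $\langle f_\xi,f_{\xi'}\rangle=\xi^T\xi'$. Take $y=\Gamma^*f_\xi$. As $\ell\to\infty$, the projections $\Gamma\Gamma^*$ converge strongly to $I$. Therefore
$$y^TL_{i_1}\cdots L_{i_j}y\to\xi^TM_{i_1}\cdots M_{i_j}\xi$$
for every word $i_1,\dots,i_j$. All these quantities have modulus at most one. Expanding the exponentials in $F$ and applying dominated convergence proves the lemma. ∎

**Theorem 2.** Let $\kappa>1$, $\Lambda>0$ and $\tau>0$. Suppose that either

1. $N=1$ and $h\Lambda\ge124X$, or
2. $N\ge1$ and $h\Lambda\ge2+2(124X/\alpha)^{1/N}$.

Then there are a $(\kappa,\Lambda)$-family and a periodic $(\tau,N)$-law under which system (2) diverges.

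**Proof.** By rescaling the weights, $h$ and the CT times, we may assume $\Lambda=1$. Take the data of Lemma 3, with $M_0=G$, and set
$$U=e^{-t_pM_p}\cdots e^{-t_1M_1},\qquad F=U^T(I-hM_0)^NU.$$
Note that $|\eta|\le1$. In case 1, (5) gives
$$\xi^TF\xi=|\eta|^2-h\,\eta^TG\eta<-1.$$
In case 2, every number $(hg_j-1)^N$ is at least $-1$. So (5) gives
$$(-1)^N\xi^TF\xi=\sum_j(hg_j-1)^N\eta_j^2>\Big(\frac h2-1\Big)^N\frac{\alpha}{62X}-1\ge1.$$

In both cases, Lemma 4 provides a $(\kappa,1)$-family such that $\Phi=F(L_0,\dots,L_p)$ satisfies $|y^T\Phi y|>1$ for some $|y|\le1$. The matrix $\Phi$ is symmetric and fixes $\mathbf 1$. It therefore has an eigenvector in $\mathbf 1^\perp$ whose eigenvalue has modulus greater than one.

Consider the following period:

- run the CT subsystem on $L_1,\dots,L_p$ for the times $t_1,\dots,t_p$;
- take $N$ DT steps on $L_0$;
- run the CT subsystem on $L_p,\dots,L_1$ for the times $t_p,\dots,t_1$.

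Its transition matrix is $\Phi$. When it is repeated, consecutive bursts are separated by exactly $\tau$ units of CT evolution, and the system diverges. ∎

Combining the two theorems gives the order of the critical sampling period.

**Corollary 1.** For all $\kappa>1$, $\Lambda>0$ and $\tau>0$,
$$\frac1{28}(1+\tau\Lambda)^\theta\le h_1^*\Lambda\le124\,(1+\tau\Lambda)^\theta .$$
For $N\ge2$,
$$\frac18(1+\tau\Lambda)^{\theta/N}\le h_N^*\Lambda\le25\,\alpha^{-1/N}(1+\tau\Lambda)^{\theta/N}.$$

**Proof.** Put $s=\sqrt\kappa$. The tangent to the logarithm at $5$ gives $\ln s\le(s+3.1)/5$. Also $s(s+3.1)\le1.2(1+s)^2$. Hence
$$\theta\ln\kappa=\frac{8s\ln s}{(1+s)^2}\le1.92<\ln7.$$
It follows that $1+b\ge\frac14\kappa^{-\theta}X\ge X/28$. The lower bounds now follow from Theorem 1, using $\max\{2,z-1\}\ge2z/3$ and $2/(3\sqrt{28})>1/8$. The upper bounds follow from Theorem 2 and $2+2\sqrt{124}<25$. ∎

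**Remark 3.** A large average share of CT time does not replace a bound on the burst length. Fix $\kappa>1$ and any $\tau_0>0$, and let $\tau=N\tau_0$. The threshold in case 2 of Theorem 2 tends to $4$ as $N\to\infty$. Thus, if only the ratio of CT time to DT steps is prescribed, the bound $2/\Lambda$ of [1] can be improved by at most a factor of two, however large that ratio is.

The proof of Theorem 2 gives no bound on the number of agents, and its graphs are only required to be spectrally similar. We finish by showing that a power loss also occurs on one sparse graph with arbitrarily small fluctuations of the individual weights.

**Theorem 3.** For every $\kappa>1$ there are constants $\nu,C>0$ such that the following holds for an unbounded set of values of $\tau$. There exist a path with at most $C\sqrt\tau$ vertices, at most $C\ln\tau$ assignments of the weights $1$ and $1/\kappa$ to its edges, and a periodic $(\tau,1)$-law under which system (2) diverges for every $h\ge C\tau^{1-\nu}$.

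**Proof.** Put $\varepsilon=k/16$ and $S=\kappa/\varepsilon$. Fix a power of two $Q$ with $Q^2\ge4S/\varepsilon^3$. For an integer $J\ge1$, let $m=Q^{J+1}$. Take the path on the vertices $-m,\dots,m$, with edge $i$ joining $i$ and $i+1$.

Call an integer $i$ *$j$-slow* if $\lfloor i/Q^j\rfloor$ is even. Run the CT subsystem through the stages $j=J,J-1,\dots,1$. Stage $j$ lasts $SQ^{2j}$ time units. During it, the weight $w_i$ equals $1/\kappa$ if $i$ is $j$-slow and $1$ otherwise. The total time $T$ lies between $SQ^{2J}$ and $2SQ^{2J}$. Set $\tau=2T$.

Start from $\xi_i=-1/2$ for $i\le0$ and $\xi_i=1/2$ for $i>0$, so that $|\xi|^2\le m$. The differences $y_i=x_{i+1}-x_i$ satisfy
$$\dot y_i=w_{i+1}y_{i+1}-2w_iy_i+w_{i-1}y_{i-1},\qquad y_{-m-1}=y_m=0 .$$
Let $Y$ be the random walk on $\mathbb Z$ that starts at $0$ and jumps from $i$ to each neighbor at rate $w_i(t)$. Then $y_i(t)$ is the probability that $Y_t=i$ and that the walk has not left $\{-m,\dots,m-1\}$. The walk is a martingale with $\mathbb E(Y_t-Y_s)^2\le2(t-s)$.

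Fix a stage $j$ and put $\ell=Q^j$. During this stage, $Y$ modulo $2\ell$ is a Markov chain whose stationary law is proportional to $1/w_i$. That law gives the $j$-slow residues total mass $\kappa/(1+\kappa)=\frac12+8\varepsilon$. We estimate three losses.

- The difference of two independent copies of the walk makes symmetric unit jumps at total rate at least $4/\kappa$. The copies therefore meet modulo $2\ell$ in expected time at most $\kappa\ell^2/4$. By coupling and Markov's inequality, the law at the end of the stage is within $\varepsilon$ of stationarity in total variation.
- The $j$-slow residues at distance less than $\varepsilon\ell$ from the other residues have stationary mass at most $2\varepsilon$.
- The displacement over all later stages has second moment at most $4S\ell^2/Q^2\le\varepsilon^3\ell^2$. Its modulus is at least $\varepsilon\ell$ with probability at most $\varepsilon$.

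Thus $Y_T$ is $j$-slow with probability at least $\frac12+4\varepsilon$.

Let $\varphi(i)$ be the fraction of the indices $j\in\{1,\dots,J\}$ for which $i$ is $j$-slow. Then $\mathbb E\varphi(Y_T)\ge\frac12+4\varepsilon$, so $\varphi(Y_T)\ge\frac12+2\varepsilon$ with probability at least $2\varepsilon$. By the maximal inequality, the walk leaves the path with probability at most $2T/m^2\le\varepsilon$. Hence
$$\sum_{i\in E}y_i(T)\ge\varepsilon,\qquad E=\{-m\le i<m:\ \varphi(i)\ge\tfrac12+2\varepsilon\}.$$

For a uniformly chosen edge $i$, the $J$ slowness indicators are determined by distinct binary digits of $i$ modulo $2m$. They are therefore independent fair bits, and Hoeffding's inequality gives $\#E\le2me^{-8\varepsilon^2J}$. If $L$ is the Laplacian with unit weights, the Cauchy–Schwarz inequality gives
$$x(T)^TLx(T)=\sum_iy_i(T)^2\ge\frac{\varepsilon^2e^{8\varepsilon^2J}}{2m}.$$

Now take one DT step on $L$ and run the stages in reverse order. The period matrix $\Phi$ is symmetric and fixes $\mathbf 1$. It satisfies $\xi^T\Phi\xi<-|\xi|^2$ whenever
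$$h>4m^2\varepsilon^{-2}e^{-8\varepsilon^2J},$$
and the system then diverges. Both $m^2$ and $\tau$ are comparable to $Q^{2J}$, with constants depending only on $\kappa$. The theorem follows with $\nu=4\varepsilon^2/\ln Q$. ∎

## 4. Numerical examples

The following values are computed directly from the formulas above.

**Example 1.** Consider a path of 1000 agents whose weights switch arbitrarily within $[1/4,1]$. We may take $\kappa=\Lambda=4$, so $\theta=8/9$. Let $N=1$ and $\tau=511$. The bound of [1] and condition (1) both stop below $h=0.501$. Since $b=(512^{8/9}-1)/4=63.75$, Theorem 1 guarantees consensus for $h<16.43$. The same guarantee holds for paths and rings of any size.

**Example 2.** Let $\kappa=9$, $\Lambda=1$, $N=2$ and $\tau=9999$. Then $\theta=3/4$ and $X=1000$. By Remark 2, every fixed connected graph reaches consensus for $h<17498$, and every commuting family as in that remark does so for $h<1944$. By Theorem 2, some $(9,1)$-family already diverges at $h=1411$.

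## 5. Conclusions

For spectrally similar connected undirected graphs with ratio $\kappa>1$, a CT dwell time $\tau$ between DT steps raises the worst-case sampling bound of Zheng, Ma and Wang by a factor of order exactly $(1+\tau\Lambda)^{4\sqrt\kappa/(1+\sqrt\kappa)^2}$. Bursts of $N$ DT steps divide the exponent by $N$. The worst case is taken over all network sizes and all switching signals of the topology, and the numerical constants have not been optimized. We leave open the exact exponent when each edge weight varies by a factor of at most $\kappa$, when the number of graphs is bounded, and when the variation comes only from a fixed nonlinear protocol.
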